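# Covariates can erase process variance: a one-third law for maximum likelihood in log-linear life stage models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models of animal abundance sometimes return a process variance of zero for populations that plainly fluctuate. We show that process covariates can cause this. Our main results concern a log-linear life stage model fitted to $n$ transitions, with one process variance and one observation variance. Its $p$ covariates are Gaussian, independent over time and between stages, and divided equally among stages.

If $p/n\to\gamma>1/3$, the maximum likelihood estimate of the process variance is exactly zero with probability tending to one. This holds however large the true process variance is, and even if the surveys have no error. The constant $1/3$ is sharp, and we find the exact phase boundary for every $\gamma\in(0,1)$. Plugging in the correct observation variance strictly shrinks the region of collapse. It also delays the appearance of a false mode at zero from $p\approx\sqrt{3n/2}$ to $p$ of order $n^{2/3}$. Restricted maximum likelihood remains consistent.

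For the nonlinear model with logit-normal survival and stage-specific variances, we give finite-sample sufficient conditions for an unbounded likelihood, and for a local maximum at which all process variances vanish.

## 1 Introduction

Managers of a declining population want to know which environmental conditions affect which life stage, and how much variation remains unexplained. State-space models (SSMs) address both questions by separating variation in vital rates from survey error. An estimated process variance of zero says that the covariates determine the population's trajectory exactly. It therefore matters both for tests of covariate effects and for forecasts of extinction risk.

The two sources of variation are known to be hard to separate (Dennis et al., 2006; Auger-Méthé et al., 2016), and one remedy is to supply the observation variance externally (Knape et al., 2013). Polansky, Newman and Mitchell (2021) studied stage-structured SSMs with biased surveys and recommended both process covariates and external observation variances. When they instead estimated the observation variances in a model for delta smelt, the process variances became implausibly small and the posterior developed several modes. They left the cause open.

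Existing theory keeps the number of parameters fixed. Barraquand and Gibaud (2025) and Gibaud and Barraquand (2026) locate parameter values at which linear ecological SSMs lose identifiability, and study estimation near them. In time series analysis, zero estimates are known as pile-up (Sargan and Bhargava, 1983; Shephard and Harvey, 1990; Davis and Song, 2011). The closest work is that of Shephard (1993) and Kim and Kim (2013), who found that pile-up is aggravated by maximizing over nuisance parameters and relieved by integrating them out. With a fixed number of regressors and a fixed positive process variance, however, pile-up disappears as the series lengthens.

Life cycle models can be far from that regime: the delta smelt model had 24 covariates for 84 transitions. Here we let the number of covariates grow. Pile-up then becomes a phase transition that persists in long series, in the spirit of the transition that Candès and Sur (2020) found for logistic regression.

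Section 2 sets out the models and Section 3 states the results. Section 4 returns to the delta smelt analysis, and Section 5 discusses implications and limitations. All proofs are in the appendices.

## 2 Model description

### 2.1 State process model

A population passes through $S\ge1$ stages in each of $T$ cohorts, with $S$ fixed. Number the $n=ST$ transitions consecutively. Let $s(k)\in\{1,\dots,S\}$ be the stage reached at step $k$, with $s(0)=S$. Log abundance follows

$$x_k=x_{k-1}+g_s(\alpha_s+z_k^\top\beta_s+\sigma_s\xi_k),\qquad s=s(k),$$

where $z_k$ contains $p_s$ covariates and the $\xi_k$ are independent standard normal variables. Put $p=\sum_s p_s$.

In the **nonlinear model** of Polansky et al., stage 1 is recruitment, with $g_1(a)=a$. The other stages are survival, with $g_s(a)=\log\{e^a/(1+e^a)\}$. In the **log-linear model**, $g_s(a)=a$ for every $s$. For $S=1$ this is the usual stochastic exponential growth model.

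### 2.2 Observation model

The log abundance indices are

$$y_k=x_k+b_{s(k)}+\tau_{s(k)}\epsilon_k,\qquad k=0,\dots,n,$$

where the $\epsilon_k$ are further independent standard normal variables. The log-scale biases $b_s$ may be estimated or fixed.

Let $D$ be the $n\times(n+1)$ differencing matrix, and put $w=Dy$ and $L=DD^\top$. Thus $L$ is tridiagonal with entries $-1,2,-1$. Throughout, *likelihood* means the density of $w$. This amounts to integrating out $x_0$ against a flat prior.

Let $Z_s$ be the $T\times p_s$ covariate matrix of stage $s$. Let $Z$ be the $n\times p$ matrix obtained by padding these columns with zeros at the other stages, and let $J$ be the matrix of stage indicators. The **pooled fit** is the log-linear model with $\sigma_s=\sigma$ and $\tau_s=\tau$:

$$w\sim N(J\alpha+Z\beta,\ \sigma^2I+\tau^2L).\tag{1}$$

The biases have been absorbed into $\alpha$. Either variance, but not both, may be zero. We write $q=\sigma^2/\tau^2\in[0,\infty]$.

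### 2.3 Observation model formulations and assumptions

We compare two ways of fitting.

- **Scenario I (internal).** The observation variances are estimated with the other parameters.
- **Scenario E (external).** They are fixed at given positive values. In the pooled fit, $\tau^2$ is fixed at the correct value $\tau_0^2>0$ defined below.

Results for the pooled fit use two assumptions.

**(A1)** Each $p_s$ equals $p/S$. The matrices $Z_s$ are independent, and each has independent, identically distributed, centered Gaussian rows with a nonsingular covariance matrix.

**(A2)** The data satisfy $w=J\alpha+Z\beta+e$ with $e=u+Dv$. The entries of $u$ and $v$ are independent of each other and of $Z$. They are centered and have uniformly bounded fourth moments. Their average variances converge to $\sigma_0^2$ and $\tau_0^2$, respectively, which are not both zero.

Put $q_0=\sigma_0^2/\tau_0^2$. The coefficients are arbitrary, the errors need not be Gaussian, and the true variances may change with stage and year.

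## 3 Theoretical results

### 3.1 The phase transition

Fix $\gamma\in(0,1)$. For $\gamma\le t<1$ define

$$q(t)=\frac{4t(t-\gamma)}{1-t^2},\qquad h(t)=\frac{1-t^2}{4t},\qquad \lambda(t)=\frac{\big(\sqrt{t(t-\gamma)}+\sqrt{1-\gamma t}\big)^2}{1-t^2}.\tag{2}$$

The functions $A=\lambda h$ and $B=(1-t)\lambda$ extend continuously to $t=1$. Define two critical variance ratios by

$$\frac1{q_I(\gamma)}=\max\Big\{0,\ \sup_{\gamma<t\le1}\frac{A(\gamma)-A(t)}{B(t)-B(\gamma)}\Big\},\qquad \frac1{q_E(\gamma)}=\sup_{\gamma<t<1}\frac{h(\gamma)-h(t)}{\log\lambda(t)-t+\gamma}.\tag{3}$$

Both denominators are positive, as shown in Appendix B.

**Theorem 1.** *Assume (A1), (A2) and $p/n\to\gamma\in(0,1)$. Let $\hat\sigma^2$ be a global maximum likelihood estimate in the pooled fit.*

*(a) In Scenario I, $P(\hat\sigma^2=0)$ tends to one if $q_0<q_I(\gamma)$ and to zero if $q_0>q_I(\gamma)$. The same holds in Scenario E with $q_E(\gamma)$.*

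*(b) (One-third law.) We have $q_I(\gamma)=\infty$ if and only if $\gamma\ge1/3$. If $\gamma>1/3$, then in Scenario I*

$$P(\hat\sigma^2=0)\longrightarrow1$$

*for every $(\sigma_0^2,\tau_0^2)$, including $\tau_0^2=0$.*

*(c) (External variances help.) For every $\gamma\in(0,1)$, we have $0<q_E(\gamma)<q_I(\gamma)$. In particular, $q_E(\gamma)$ is finite.*

Beyond one covariate per three transitions, maximum likelihood thus describes a perfectly observed random population as a deterministic population observed with error. Noisier surveys make the estimate collapse with fewer covariates (Table 1).

**Table 1.** Numerical values of (3). The estimate collapses when $\sigma_0^2/\tau_0^2$ is below the entry.

| $\gamma$ | 0.1 | 0.2 | 2/7 | 1/3 | 1/2 |
|---|---|---|---|---|---|
| Scenario I | 0.19 | 1.25 | 6.9 | $\infty$ | $\infty$ |
| Scenario E | 0.14 | 0.58 | 1.2 | 1.7 | 4.2 |

The mechanism is that covariate effects accumulate in log abundance. Each covariate contributes a random walk with an adjustable coefficient. Together these walks absorb the slow fluctuations that distinguish process variation from survey error.

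### 3.2 Onset of a false mode

A local maximum at zero appears long before it becomes global.

**Theorem 2.** *Assume (A1), (A2), $\sigma_0^2>0$, $p\to\infty$ and $p/n\to0$. Put*

$$p_*=\Big(\frac{3n}{2}\Big)^{1/2}\ \text{ in Scenario I},\qquad p_*=\Big(\frac{3q_0n^2}{8}\Big)^{1/3}\ \text{ in Scenario E}.$$

*The probability that the pooled likelihood has a local maximum with $\sigma^2=0$ tends to one if $\liminf p/p_*>1$, and to zero if $\limsup p/p_*<1$. The probability that it has a global maximum with $\sigma^2=0$ tends to zero.*

In Scenario I the threshold does not depend on either true variance.

### 3.3 Consequences for inference, and a remedy

Restricted maximum likelihood (Patterson and Thompson, 1971) is equivalent to integrating $\alpha$ and $\beta$ out of (1) against flat priors before maximizing.

**Theorem 3.** *Assume (A1), (A2) and $p/n\to\gamma\in(0,1)$, and use the pooled fit in Scenario I.*

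*(a) Suppose that the true variances are constant, and that $q_0<q_I(\gamma)$ or $\gamma>1/3$. Let $\hat\beta_j$ be the maximum likelihood estimate of one covariate coefficient. Let $\mathrm{se}_j$ be its generalized least squares standard error under the fitted covariance. Then $(\hat\beta_j-\beta_j)/\mathrm{se}_j$ converges in distribution to $N(0,\Gamma)$, where*

$$\Gamma=\frac{(1+\gamma^2)\sigma_0^2+4\gamma^2\tau_0^2}{\gamma(1-\gamma)\{(1+\gamma)\sigma_0^2+4\gamma\tau_0^2\}}.$$

*(b) For every $\gamma$ and $q_0$, the restricted maximum likelihood estimates converge in probability to $(\sigma_0^2,\tau_0^2)$.*

For example, $\gamma=2/7$ and $q_0=3$ give $\Gamma=3.5$. In the limit, a nominal 5% test then declares an irrelevant covariate significant about 29% of the time.

### 3.4 The nonlinear model

The next two results concern logit-normal survival with stage-specific variances. They hold in finite samples and assume nothing about how $y$ arose.

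By a *survey of length $m$* we mean $m\ge2$ observations of one stage in consecutive cohorts, with a common bias and an observation variance of their own. For Theorem 4 only, a stage may be split into several surveys. Every process acts once between consecutive observations of a survey. Let $W$ be the $(m-1)\times(p+1)$ matrix whose $i$th row contains a one and all covariates acting in the $i$th such interval.

**Theorem 4.** *Suppose that $W$ has rank $m-1$ for some survey, as it does for generic covariates when $p\ge m-2$. Then, for every data set, the Scenario I likelihood of the nonlinear model is unbounded on the set $\sigma_1=\dots=\sigma_S=0$. The Scenario E likelihood is always bounded.*

This degeneracy resembles that of normal mixtures (Kiefer and Wolfowitz, 1956). The condition compares the covariates of *all* stages with the length of *one* survey.

Far fewer covariates can make zero process variance a local trap.

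**Theorem 5.** *There is a constant $C$, depending only on $S$, with the following property. Let $0<\delta<1$ and $C\delta^{-2}\sqrt T\le p_1\le T$. Let $Z_1$ have independent, identically distributed, centered, nondegenerate Gaussian rows. With probability at least $1-2e^{-p_1/32}$, the following holds simultaneously for all data sets and all survival covariates.*

*Take any local maximizer of the Scenario I likelihood of the nonlinear model restricted to $\sigma_1=\dots=\sigma_S=0$. Suppose that $0<\min_s\hat\tau_s^2\le T$, and that in each survival stage at least half the fitted survival probabilities are at most $1-\delta$. Then this point is a local maximizer of the unrestricted likelihood, and the derivative with respect to every $\sigma_s^2$ is strictly negative there.*

Theorem 5 does not assert that such a restricted maximizer exists. When one does, local optimization gives no sign that process variation is missing.

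## 4 Case study

We use the figures in the preprint version of Polansky et al. Their global delta smelt model had $T=21$, $S=4$ and $p=9+5+4+6=24$. No survey had more than 21 observations. Provided their covariates meet the rank condition, Theorem 4 shows that the likelihood with internally estimated observation variances has no maximum, because it diverges at zero process variance. Their simulation design, with eight covariates and 20 cohorts, does not meet this condition.

Theorem 1 permits a rougher comparison, with $\gamma=2/7$. Converting their Scenario E estimates to the log scale by the delta method gives an average process variance of about 0.41. For observation coefficients of variation between about 0.25 and 0.64, the ratio $q_0$ would then lie between $q_E=1.2$ and $q_I=6.9$. In that range the estimate survives with an external variance and collapses without one, which agrees in direction with what they reported.

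This does not prove what happened in their fit. Their variances were not pooled, real covariates need not satisfy (A1), and their analysis was Bayesian. The last distinction matters. The same rough calculation places their simulation design inside both collapse regions, yet its posterior means did not collapse. Our theorems describe the likelihood surface, and they do not determine how much posterior mass lies near its peaks.

## 5 Discussion

The two recommendations of Polansky et al. are linked. Under (A1) and (A2), adding covariates can drive the pooled estimate of process variance to zero, and a correct external observation variance strictly reduces the range of true values for which it does. The protection is partial, because $q_E>0$. Integrating out the coefficients removes the collapse. A zero estimate from a model with many covariates should therefore not be read as evidence that those covariates explain the population's dynamics.

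We have not found the global phase boundary for logit links, stage-specific fitted variances, density dependence or serially correlated covariates. We also do not treat the critical cases $q_0=q_I<\infty$ and $q_0=q_E$, or $\gamma=1/3$ with $\tau_0=0$. The accuracy of the limits at typical sample sizes has not been examined by simulation.

## Appendix A. Residuals after fitting many covariates

Below, $c$ and $C$ are positive constants independent of $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The vector $U^{(s)}\in\mathbb R^T$ is the stage $s$ part of $U\in\mathbb R^n$, and $P_s$ projects onto those coordinates. Only the column spaces of the $Z_s$ matter in this appendix, so we take their entries to be independent standard normal variables.

### A.1 Covariates remove the low frequencies

**Lemma 1.** *If $1\le p_1\le T$, then with probability at least $1-2e^{-p_1/32}$, every $U\in\mathbb R^n$ with $Z_1^\top U^{(1)}=0$ satisfies*

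$$|U|\le37S\,(T/p_1)\,(U^\top LU)^{1/2}.$$

*Proof.* We use two standard bounds for a standard Gaussian matrix $G$ with $m$ rows (Gordon, 1985; Davidson and Szarek, 2001). Each fails with probability at most $e^{-a^2/2}$.

- If $G$ has $d\le m$ columns, its smallest singular value is at least $\sqrt m-\sqrt d-a$.
- For a fixed matrix $\Lambda$, $\|G\Lambda\|\le(\sqrt m+a)\|\Lambda\|+\|\Lambda\|_F$.

Take $m=p_1$, $d=\lfloor m/4\rfloor$ and $a=\sqrt m/4$. The $T\times T$ version $L_T$ of $L$ has eigenvalues $4\sin^2\{\pi l/(2T+2)\}\ge l^2/T^2$. Let $\mathcal E$ be the span of its first $d$ eigenvectors. Let $\Lambda$ equal $L_T^{-1/2}$ on $\mathcal E^\perp$ and zero on $\mathcal E$. Then $\|\Lambda\|\le4T/m$ and $\|\Lambda\|_F^2\le8T^2/m$. With the stated probability,

$$|Z_1^\top f|\ge\tfrac14\sqrt m\,|f|\quad(f\in\mathcal E),\qquad \|Z_1^\top\Lambda\|\le8T/\sqrt m.$$

Write $U^{(1)}=f+\Lambda f'$, with $f\in\mathcal E$ and $f'=L_T^{1/2}U^{(1)}$. Since $Z_1^\top f=-Z_1^\top\Lambda f'$, we get $|U^{(1)}|\le(32+4)(T/m)|f'|$.

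With $U_0=U_{n+1}=0$, we have $U^\top LU=\sum_{k=0}^n(U_{k+1}-U_k)^2$. Cauchy–Schwarz over blocks of at most $S$ steps bounds both $|f'|^2$ and $|U^{(s)}-U^{(1)}|^2$ by $S\,U^\top LU$. Hence $|U^{(s)}|\le37(T/m)(S\,U^\top LU)^{1/2}$. Sum the squares over $s$. ∎

### A.2 The residual sum of squares

For a positive definite $\Omega$ and a design matrix $M$, put

$$Q[\Omega,M]=N_M(N_M^\top\Omega N_M)^{-1}N_M^\top=\Omega^{-1}-\Omega^{-1}M(M^\top\Omega^{-1}M)^{-1}M^\top\Omega^{-1}.$$

Here the columns of $N_M$ are an orthonormal basis for the orthogonal complement of the columns of $M$. Write

$$N=N_{(J,Z)},\qquad Q(q)=Q[qI+L,(J,Z)],\qquad R(q)=e^\top Q(q)e,\qquad \gamma_n=p/n.$$

Thus $R(q)$ is the generalized residual sum of squares. Under (A1) and $p\to\infty$, Lemma 1 gives, with probability tending to one,

$$c\gamma_n^2I\preceq N^\top LN\preceq4I.\tag{4}$$

**Proposition 2.** *Assume (A1), (A2), $p\to\infty$ and $\gamma_n\to\gamma\in[0,1)$. For $r\ge0$, let $\eta=\eta(r)$ be the positive root of*

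$$(r\eta+1)\{\gamma^2(r\eta+1)+4\eta\}=1.\tag{5}$$

*Then, in probability,*

$$\frac{\gamma_n}{T}\operatorname{tr}\{P_sQ(r\gamma_n^2)\}\to\eta,\qquad \frac{\gamma_n}{n}R(r\gamma_n^2)\to\sigma_0^2\eta+\tau_0^2\gamma(1-\gamma-r\gamma\eta).$$

*These functions of $r$ and their first derivatives converge uniformly on compact subsets of $[0,\infty)$.*

The proof uses the leave-one-out method of random matrix theory (Silverstein and Bai, 1995). LeJeune et al. (2024) give related limits for unstructured random subspaces. We need a version that covers the stage design and $p=o(n)$.

*Proof.* Fix $r>0$ and put $q=r\gamma_n^2$. Constants may depend on $r$. We repeatedly use the bound $\operatorname{Var}(\zeta^\top M\zeta)\le C\|M\|_F^2$, valid when $\zeta$ has independent centered entries with bounded fourth moments.

*Step 1: a circulant version.* Let $L^\circ$ be $L$ with $-1$ added in its two off-diagonal corners. Put

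$$\Omega=qI+L^\circ,\qquad G=q\,Q[\Omega,Z].$$

Then $0\preceq G\preceq q\Omega^{-1}\preceq I$, and $G-qQ(q)$ has rank at most $S+2$ and norm at most one. By (A1), the law of the column space of $Z$ is invariant under a cyclic shift of coordinates. Hence $EG$ is circulant.

Let $\zeta_j$ be column $j$ of $Z$, and define $G_j$ like $G$ with that column omitted. The difference $G_j-G$ has rank one and norm at most one. The Efron–Stein inequality therefore gives, for any fixed $M$,

$$\operatorname{Var}\operatorname{tr}(MG)\le Cp\|M\|^2.\tag{6}$$

We also have

$$\|G_j\|_F^2\le\operatorname{tr}G_j\le\sum_{l=0}^{n-1}\frac{q}{q+4\sin^2(\pi l/n)}\le C(1+n\sqrt q)\le Cp.\tag{7}$$

*Step 2: denominators.* Let $\zeta_j$ belong to stage $s$. We claim that $P_sG_jP_s$ has at least $cp$ eigenvalues exceeding $c$.

Suppose first that $p\le T/4$. The stage $s$ block of $q\Omega^{-1}$ is circulant. Its eigenvalue at frequency $l$ is the average of $S$ eigenvalues of $q\Omega^{-1}$, one of which is $q/\{q+4\sin^2(\pi l/n)\}$. For $|l|\le p$ the average is thus at least $r/\{S(r+4\pi^2)\}$. Since $G_j$ differs from $q\Omega^{-1}$ by rank $p-1$, interlacing proves the claim.

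If $p>T/4$, then $q\ge c$. Moreover, $G_j$ dominates $q/(q+4)$ times the projection onto the complement of the remaining columns. That projection is block diagonal by stage, and its stage $s$ block has rank at least $T(1-\gamma_n)\ge cp$. The claim again follows.

Given the other columns, $d_j=\zeta_j^\top G_j\zeta_j$ therefore stochastically dominates $c\chi^2_{\lceil cp\rceil}$. Together with (7), this gives, for large $p$,

$$Ed_j^{-2}\le Cp^{-2},\qquad cp\le\mu:=E\operatorname{tr}G\le Cp.\tag{8}$$

*Step 3: a fixed point equation.* Put

$$\kappa=qp/\mu,\qquad K=q(\Omega+\kappa I)^{-1},\qquad \mu'=E\operatorname{tr}(GK).$$

The matrix $K$ is circulant with $0\preceq K\preceq I$, so $0\le\mu'\le\mu$. Writing generalized least squares fitted values one coefficient at a time gives

$$I-\Omega G/q=\sum_j\zeta_j\zeta_j^\top G_j/d_j.$$

Multiply by $K$ and take traces. Since $K\Omega/q=I-(p/\mu)K$,

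$$\operatorname{tr}K-\operatorname{tr}G+\frac p\mu\operatorname{tr}(KG)=\sum_j\frac{d_j'}{d_j},\qquad d_j'=\zeta_j^\top G_jK\zeta_j.\tag{9}$$

Given the other columns, $d_j'$ has mean $\operatorname{tr}(P_sGK)+O(1)$ and, by (7), variance $O(p)$. Because $EG$ and $K$ are circulant, $E\operatorname{tr}(P_sGK)=\mu'/S$. So (6) gives $E(d_j'-\mu'/S)^2\le Cp$. Likewise $E(d_j-\mu/S)^2\le Cp$. By (8) and Cauchy–Schwarz,

$$E\Big|\frac{d_j'}{d_j}-\frac{\mu'}\mu\Big|=E\,\frac{|(d_j'-\mu'/S)-(\mu'/\mu)(d_j-\mu/S)|}{d_j}\le Cp^{-1/2}.$$

Taking expectations in (9) yields $\mu=\operatorname{tr}K+O(\sqrt p)$.

Write $q+\kappa=2\cosh\varphi-2$. The resolvent of a cycle satisfies $\operatorname{tr}K=qn\coth(n\varphi/2)/(2\sinh\varphi)$, and here $n\varphi\ge cp\to\infty$. Put $H=\mu/(qn)$, so that $\kappa=\gamma_n/H$. We obtain $H^2(q+\kappa)(q+\kappa+4)\to1$, that is,

$$(qH+\gamma_n)(qH+\gamma_n+4H)\to1.\tag{10}$$

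By (8), $\gamma_nH=\mu/(rp)$ stays in a compact subset of $(0,\infty)$. By (10), its limit points solve (5). Hence $\gamma_nH\to\eta$. Now (6) gives the first limit at this $r$.

*Step 4: the errors.* Let $\Omega_0=\operatorname{Cov}(e)$, which has bounded norm. By (6), (7) and Step 1,

$$R(q)=\operatorname{tr}(\Omega_0EG)/q+O_P(\sqrt p/q).$$

The circulant matrix $EG/q$ has diagonal entries $H$. Since $\operatorname{tr}(\Omega G/q)=n-p$, all but two diagonal entries of $D^\top(EG/q)D$ equal

$$n^{-1}\operatorname{tr}(L^\circ EG/q)=1-\gamma_n-qH.$$

The other two are $O(1/q)$. Therefore

$$R(q)/n=\{\sigma_0^2+o(1)\}H+\{\tau_0^2+o(1)\}(1-\gamma_n-qH)+O_P(p^{-1/2}/\gamma_n).$$

This gives the second limit at this $r$.

*Step 5: uniformity.* On the event (4), each of the two random functions has the form $f_n(r)=\sum_i a_i/(r+c_i)$, with $a_i\ge0$ and $c_i\ge c$. Thus $f_n$, $|f_n'|$ and $|f_n''|$ are bounded on $[0,\infty)$ by $Cf_n(1)=O_P(1)$. Convergence at every $r>0$ then implies locally uniform convergence of $f_n$ and $f_n'$ on $[0,\infty)$. ∎

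## Appendix B. Proofs for the pooled fit

After maximizing over the other parameters, $-2/n$ times the log likelihood is, up to a constant,

$$F_n^I(q)=\frac1n\log\det(qI+L)+\log\frac{R(q)}n,\qquad F_n^E(q)=\frac1n\log\det(qI+L)+\frac{R(q)}{n\tau_0^2}$$

in Scenarios I and E, respectively. The first extends continuously to $q=\infty$, which represents $\tau=0$.

### B.1 Proof of Theorem 1

*Limiting criteria.* The function $q(t)$ in (2) increases from $0$ to $\infty$, and $q(t)h(t)=t-\gamma$. It follows that $\eta=\gamma h(t)$ solves (5) at $r=q(t)/\gamma^2$. At $q=q(t)$, Proposition 2 therefore gives

$$T^{-1}\operatorname{tr}\{P_sQ(q)\}\to h(t),\qquad R(q)/n\to\rho(t):=\sigma_0^2h(t)+\tau_0^2(1-t).\tag{11}$$

Direct substitution shows that $\lambda+\lambda^{-1}=q+2$ and $\lambda\ge1$. The recurrence for tridiagonal determinants gives $\det(qI+L)=\lambda^n\sum_{l=0}^n\lambda^{-2l}$, which lies between $\lambda^n$ and $(n+1)\lambda^n$. Consequently, locally uniformly in $q$ and in probability,

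$$F_n^I\to F^I=\log(\lambda\rho)=\log(\sigma_0^2A+\tau_0^2B),\qquad F_n^E\to F^E=\log\lambda+q_0h+1-t.$$

The spectra of $L$ and $N^\top LN$ lie in $[0,4]$, so $|F_n^I(q)-F_n^I(\infty)|\le\log(1+4/q)$. The first convergence is thus uniform on $[0,\infty]$. Since $F_n^E(q)\ge\log q$, minimizers of $F_n^E$ lie in a fixed compact set with probability tending to one.

*A barrier at zero.* We show that for some $\varepsilon>0$, with probability tending to one, each criterion satisfies

$$F_n(q)>F_n(0)\qquad(0<q\le\varepsilon).\tag{12}$$

By (4), $R(q)\ge R(0)/(1+Cq)$. Hence the residual term of either criterion falls by at most $C'q$ between $0$ and $q$.

The determinant term is concave in $q$. Its increase between $0$ and $\varepsilon$ tends to $\operatorname{arccosh}(1+\varepsilon/2)$, which is asymptotic to $\sqrt\varepsilon$ as $\varepsilon\to0$. For small fixed $\varepsilon$ and large $n$, its increase between $0$ and any $q\le\varepsilon$ is therefore at least $q/(2\sqrt\varepsilon)$. Choosing $2\sqrt\varepsilon<1/C'$ proves (12).

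If the limiting criterion has its unique minimum at $t=\gamma$, uniform convergence and (12) give $P(\hat\sigma^2=0)\to1$. If it takes a smaller value elsewhere, $P(\hat\sigma^2=0)\to0$.

*Part (a).* For $\gamma<t<1$, differentiation and the arithmetic–geometric mean inequality give

$$(\log\lambda)'=\frac{(t-\gamma)+t(1-\gamma t)}{(1-t^2)\sqrt{(t-\gamma)\,t(1-\gamma t)}}>\frac2{1-t^2}.\tag{13}$$

Thus $B=(1-t)\lambda$ and $\log\lambda-t$ are strictly increasing. As $\lambda(\gamma)=1$, both denominators in (3) are positive. Comparing each limiting criterion at $t$ and at $\gamma$ now gives exactly the thresholds (3).

*Part (b).* With $a=t+1/t$,

$$4A=\big(\sqrt{t-\gamma}+\sqrt{1/t-\gamma}\big)^2=a-2\gamma+2\sqrt{1+\gamma^2-\gamma a}.\tag{14}$$

This is strictly concave in $a\in[2,\gamma+1/\gamma]$. So $A$ attains its minimum only at an endpoint. The endpoint values are

$$A(\gamma)=\frac{1-\gamma^2}{4\gamma},\qquad A(1)=1-\gamma.$$

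Hence $A\ge A(\gamma)$ everywhere if and only if $1+\gamma\le4\gamma$, that is, $\gamma\ge1/3$. If $\gamma>1/3$, both $A$ and $B$ have their unique minimum at $\gamma$. So does $F^I$, for every $(\sigma_0^2,\tau_0^2)$.

*Part (c).* The ratio defining $1/q_E$ is positive and continuous. It tends to zero at both ends, because $\log\lambda$ has order $\sqrt{t-\gamma}$ near $\gamma$ and diverges at $1$. So $0<q_E<\infty$, which settles the case $\gamma\ge1/3$.

Let $\gamma<1/3$, and take $\tau_0^2=1$ and $\sigma_0^2=q_E$. By the definition of $q_E$, we have $\log\lambda(t)\ge\rho(\gamma)-\rho(t)$ for all $t$. If $t>\gamma$ and $\rho(t)\ge1$, then

$$\log\{\rho(\gamma)/\rho(t)\}<\rho(\gamma)-\rho(t)\le\log\lambda(t),$$

so $F^I(t)>F^I(\gamma)$.

The function $\rho$ is decreasing, and $\rho(t)\le1$ is equivalent to $q_E\le4t^2/(1-t^2)$. On that interval, (13) gives

$$\rho\,(F^I)'>\frac{2\rho}{1-t^2}+\rho'=\frac{1-t}{1+t}-q_E\frac{(1-t)^2}{4t^2}\ge0.$$

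Thus $F^I(t)>F^I(\gamma)$ on all of $(\gamma,1]$. Equivalently, the ratio defining $1/q_I$ is everywhere less than $1/q_E$. That ratio is continuous on $(\gamma,1]$ and positive at $1$, and by (14) it is negative near $\gamma$. Its supremum is therefore attained, and $q_I>q_E$. ∎

### B.2 Proof of Theorem 2

For $\gamma=0$, equation (5) gives $\eta(0)=1/4$ and $\eta'(0)=-1/16$. By Proposition 2,

$$R(0)=\frac{\sigma_0^2n^2}{4p}\{1+o_P(1)\},\qquad R'(0)=-\frac{\sigma_0^2n^4}{16p^3}\{1+o_P(1)\}.$$

Since $\operatorname{tr}L^{-1}=n(n+2)/6$,

$$(F_n^I)'(0)=\frac{n+2}6-\frac{n^2}{4p^2}\{1+o_P(1)\},\qquad (F_n^E)'(0)=\frac{n+2}6-\frac{q_0n^3}{16p^3}\{1+o_P(1)\}.$$

A positive derivative gives a local maximum of the likelihood at $\sigma^2=0$. A negative derivative excludes one. Indeed, the least squares solution is the only stationary point on that face, and there the partial derivative in $q$ equals the profile derivative. The signs change at the stated values of $p_*$.

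Finally, $F_n(0)\to\infty$ in probability, whereas $F_n(1)$ is bounded above in probability because $R(1)\le|e|^2=O_P(n)$. So the maximum at zero is not global. ∎

### B.3 Proof of Theorem 3

(a) By Theorem 1, with probability tending to one the fitted covariance is $\hat\tau^2L$, where $\hat\tau^2=R(0)/n\to\rho(\gamma)$. Define $\tilde Q$ like $Q(0)$ but with $\zeta_j$ omitted, and let $s$ be the stage of that column. The statistic equals

$$\frac{\zeta_j^\top\tilde Qe}{\hat\tau\,(\zeta_j^\top\tilde Q\zeta_j)^{1/2}}.$$

It is unchanged if we rescale $\zeta_j$ by a positive constant or add other columns to it. We may therefore take $\zeta_j$ to be standard Gaussian on stage $s$ and independent of the other columns. Given $\tilde Q$ and $e$, the numerator is then $N(0,|P_s\tilde Qe|^2)$.

By Lemma 1, $\|\tilde Q\|\le C$ with probability tending to one. Also $\tilde Q-Q(0)$ has rank one, $\tilde QL\tilde Q=\tilde Q$, and $Q(0)^2=-Q'(0)$. Concentration of quadratic forms, with (11) and its derivative, gives

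$$\frac{\zeta_j^\top\tilde Q\zeta_j}T\to h(\gamma),\qquad \frac{|P_s\tilde Qe|^2}T\to-\sigma_0^2\frac{dh}{dq}\Big|_{q=0}+\tau_0^2h(\gamma).$$

From (2), $-dh/dq=h(\gamma)(1+\gamma^2)/(4\gamma^2)$ at $q=0$. Substitution and Slutsky's theorem give the variance $\Gamma$.

(b) By (4) and (11), the spectral distribution of $N^\top LN$ converges weakly in probability to a law $\nu$ on $[c,4]$ satisfying $\int(q+x)^{-1}d\nu=h/(1-\gamma)$. This law is not a point mass, because

$$\frac{\int x^{-2}d\nu}{(\int x^{-1}d\nu)^2}=\frac{1+\gamma^2}{\gamma(1+\gamma)}>1.$$

The restricted likelihood is the density of $N^\top w$. As in B.1, its profile criterion converges uniformly on $[0,\infty]$ to

$$\int\log(q+x)\,d\nu+\log\int\frac{\sigma_0^2+\tau_0^2x}{q+x}\,d\nu.$$

By Jensen's inequality this is at least $\int\log(\sigma_0^2+\tau_0^2x)\,d\nu$, with equality only at $q=q_0$. Hence $\hat q\to q_0$. The same uniform convergence argument shows that the sum of the two variance estimates, $(1+\hat q)R(\hat q)/(n-p-S)$, tends to $\sigma_0^2+\tau_0^2$. ∎

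## Appendix C. Proofs for the nonlinear model

Let $\Theta$ be the diagonal matrix of the $n+1$ observation variances $\theta_0,\dots,\theta_n$, and put $V=D\Theta D^\top$. Let $b$ be the vector of biases and $a$ the vector of linear predictors $\alpha_{s(k)}+z_k^\top\beta_{s(k)}$. The likelihood is

$$E\,\Phi\big((a_k+\sigma_{s(k)}\xi_k)_k\big),\qquad \Phi(a)=\phi_V\{w-Db-g(a)\},\tag{15}$$

where $\phi_V$ is the $N(0,V)$ density and $g$ acts coordinatewise. The matrix $\Theta^{1/2}D^\top V^{-1}D\Theta^{1/2}$ is an orthogonal projection, so

$$D^\top V^{-1}D\preceq\Theta^{-1}.\tag{16}$$

### C.1 Proof of Theorem 4

In Scenario E, (15) is at most $\phi_V(0)$, which is a constant.

In Scenario I, set all $\sigma_s=0$. Take $\alpha_s=\log\varepsilon$ for $s\ge2$, and $\alpha_1=\bar\alpha-(S-1)\log\varepsilon$. For a survival stage,

$$g_s(\log\varepsilon+x)-\log\varepsilon=x-\log(1+\varepsilon e^x).$$

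The $m-1$ changes in log abundance between consecutive observations of the survey therefore form a smooth function of $(\bar\alpha,\beta,\varepsilon)$. At $\varepsilon=0$ it is the surjective linear map with matrix $W$. By the implicit function theorem, for some $\varepsilon>0$ we can choose $(\bar\alpha,\beta)$ so that these changes equal the observed ones.

With a suitable starting value, the resulting deterministic path $\bar x$ makes $d=y-b-\bar x$ vanish at all $m$ observations of the survey. Let that survey's variance $\theta$ tend to zero, keeping the other variances fixed and positive. By (16), the quadratic form in (15) is at most $d^\top\Theta^{-1}d$, which does not depend on $\theta$. By the Cauchy–Binet formula,

$$\det V=\Big(\prod_k\theta_k\Big)\sum_k\theta_k^{-1}=O(\theta^{m-1})\to0.$$

So the likelihood diverges. ∎

### C.2 Proof of Theorem 5

Work on the event of Lemma 1, which depends only on $Z_1$. Taking $C\ge4$ ensures that $T\ge16$. At the restricted maximizer, put

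$$U=V^{-1}\{w-Db-g(a)\},\qquad \omega=\sum_s\hat\tau_s^{-2}\ge1/T.$$

Stationarity in $\beta_1$ gives $Z_1^\top U^{(1)}=0$, because $g_1$ is the identity. Stationarity in $\tau_s^2$, together with (16), gives

$$\sum_{k:s(k)=s}(D^\top U)_k^2=\sum_{k:s(k)=s}(D^\top V^{-1}D)_{kk}\le(T+1)\hat\tau_s^{-2}.$$

Summing over $s$ yields $U^\top LU\le2T\omega$. Put $\varepsilon=53S\sqrt T/p_1$. Lemma 1 and $\omega\ge1/T$ then give

$$|U|^2\le\varepsilon^2T^2\omega,\qquad \sqrt T\,|U|\le\varepsilon T^2\omega.\tag{17}$$

The first two derivatives of $\Phi$ are bounded, locally uniformly in the parameters. By the heat equation, the derivative of (15) in $\sigma_s^2$ is $\frac12\sum_{k:s(k)=s}E\,\partial_k^2\Phi$. This is jointly continuous in all parameters, including at zero process variances. At the restricted maximizer, the log likelihood $\ell$ therefore satisfies

$$2\frac{\partial\ell}{\partial\sigma_s^2}=\sum_{k\ge1:\,s(k)=s}\Big[g_s'(a_k)^2\{U_k^2-(V^{-1})_{kk}\}+g_s''(a_k)U_k\Big].\tag{18}$$

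For any $f\in\mathbb R^n$, with $f_0=f_{n+1}=0$, we have $f^\top Vf=\sum_{l=0}^n\theta_l(f_{l+1}-f_l)^2$. Minimizing this subject to $f_k=1$ gives

$$(V^{-1})_{kk}=\frac{R_-R_+}{R_-+R_+},\qquad R_-=\sum_{l<k}\theta_l^{-1},\quad R_+=\sum_{l\ge k}\theta_l^{-1}.$$

For a step in cohort $i$, we have $R_-\ge(i-1)\omega$ and $R_+\ge(T-i)\omega$. Thus $(V^{-1})_{kk}\ge T\omega/16$ in all but at most $T/4+2$ cohorts.

For a survival stage, $g_s'$ is one minus the survival probability, and for recruitment it equals one. Hence $g_s'(a_k)\ge\delta$ in at least $T/2$ cohorts. Both bounds hold together in at least $T/4-2\ge T/8$ cohorts. Since $|g_s'|\le1$ and $|g_s''|\le1$, (17) and (18) imply

$$2\frac{\partial\ell}{\partial\sigma_s^2}\le T^2\omega\Big(\varepsilon^2+\varepsilon-\frac{\delta^2}{128}\Big).$$

As $\varepsilon\le53S\delta^2/C$, this is negative when $C$ is large enough.

By continuity, all $S$ derivatives remain negative in a neighborhood of the point. Within a small such neighborhood, setting the process variances to zero can only increase the likelihood. The point maximizes the likelihood locally on that face, so it is a local maximizer of the unrestricted likelihood. ∎
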